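# Points of Constant Sign for Short Increments of the Uniform Empirical Process

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $U_n$ be the uniform empirical process and write $U_n(s,t)=U_n(t)-U_n(s)$. We ask whether there is a random point $t$ at which $U_n(t,t+a_n)$ has the same sign for all large $n$. For $a_n=cn^{-1}(\log n)^\beta$ with $c,\beta>0$, such points exist almost surely if $\beta<2$, or if $\beta=2$ and $c<1/(8\pi)$. Otherwise there are almost surely none. For $\beta=2$,

$$\sup_{0\le t<1}\ \liminf_{n\to\infty}\ n^{1/2}U_n(t,t+a_n)=\tfrac12-(2\pi c)^{1/2}\quad\text{a.s.},$$

and for $\beta<2$, which includes the Erdős–Rényi intervals, the value is $\frac12$. These results follow from an exact integral test, valid when $na_n$ is a smooth regularly varying function of $\log n$ with positive index. For the same intervals the Kiefer process has no points of constant sign.

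## 1. Introduction

Let $\Gamma_n$ be the empirical distribution function of the first $n$ terms of an iid uniform $(0,1)$ sequence $\xi_1,\xi_2,\dots$. Put $U_n(t)=n^{1/2}(\Gamma_n(t)-t)$, $U_n(s,t)=U_n(t)-U_n(s)$ and $\omega_n(a)=\sup\{|U_n(s,t)|:0\le t-s\le a\}$. Stute [19] proved that

$$\lim_{n\to\infty}\frac{\omega_n(a_n)}{(2a_n\log(1/a_n))^{1/2}}=1\quad\text{a.s.}\tag{1}$$

under conditions which include $a_n=cn^{-1}(\log n)^\beta$ for every $\beta>1$. Mason, Shorack and Wellner [16] showed that for $\beta=1$ the limit is a constant larger than 1, and they considered positive and negative increments separately. They also derived (1) from the corresponding theorem for the Kiefer process when $\beta>3$, and discussed in their Remark 7 how far such a Gaussian approach might extend.

Later work includes the functional laws of Deheuvels and Mason [5] and their computation [6] of the Hausdorff dimension of the set of points where large increments occur infinitely often. Berthet [1] found that the rates in the functional laws can be non-Brownian even where (1) holds.

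Here we look for points where the increment stays on one side for *all* large $n$. Call $t$ a *point of constant sign* if $U_n(t,t+a_n)$ is eventually positive or eventually negative. At such a point the density estimator $(\Gamma_n(t+a_n)-\Gamma_n(t))/a_n$ errs in the same direction from some $n$ on. When $na_n\to\infty$, a fixed $t$ almost surely does not have this property.

The question has two classical neighbours. For Brownian motion there are no points of increase (Dvoretzky, Erdős and Kakutani [8]; see also Peres [17]), while slow points exist above a critical constant (Davis [4], Greenwood and Perkins [9]). If $na_n<1$, the sign of $U_n(t,t+a_n)$ only records whether the interval is empty. The negative points are then those of Dvoretzky's covering problem, solved by Shepp [18], and the positive points are those of the uniform covering problem of Koivusalo, Liao and Persson [12]. We know of no published treatment of the case $na_n\to\infty$.

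We give an exact answer when $na_n$ is a smooth regularly varying function of $\log n$ with positive index. In this range the number of available locations and the probability of keeping a sign cancel to leading order. The outcome is decided by the overshoot of an integer count across its mean, which averages $\frac12$. The resulting threshold $a_n=(\log n)^2/(8\pi n)$ lies well inside the range of (1), but it has no Gaussian counterpart.

Section 2 contains the results for $U_n$ and the convergent half of the integral test. Section 3 proves the divergent half, and Sect. 4 treats the Kiefer process. The supporting estimates are proved in the appendix.

Two of our methods are borrowed. The second moment argument and the conditioning on an extreme surviving point come from random covering [11, 18]; see also [17]. The calculation of a survival probability from a stopped martingale and a Brownian approximation follows the approach of Denisov, Sakhanenko and Wachtel [7] to random walks.

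## 2. Strong Limit Theorems and an Integral Test for Points of Constant Sign

Throughout, $a_n=k(\log n)/n$, where $k$ satisfies

*R1.* $k$ is positive and $C^2$, $vk'(v)/k(v)\to\beta\in(0,\infty)$, and $k''(v)=O(k(v)/v^2)$ as $v\to\infty$.

Fix a sign $\sigma=\pm1$. Let $D_n(t)=n^{1/2}U_n(t,t+a_n)$, which is the number of observations in $(t,t+a_n]$ minus its mean.

**Theorem 1.** *Assume R1.*

(I) *If $na_n/(\log n)^2\to c\in[0,\infty)$, then*
$$\sup_{0\le t<1}\ \liminf_{n\to\infty}\ \sigma D_n(t)=\tfrac12-(2\pi c)^{1/2}\quad a.s.\tag{2}$$

(II) *If $na_n/(\log n)^2\to\infty$, then*
$$\sup_{0\le t<1}\ \liminf_{n\to\infty}\ \frac{\sigma U_n(t,t+a_n)\log n}{a_n^{1/2}}=-\Big(1+\frac\beta2\Big)\Big(\frac\pi2\Big)^{1/2}\quad a.s.\tag{3}$$

(III) *Let $a_n=cn^{-1}(\log n)^\beta$ with $c,\beta>0$. If $\beta<2$, or if $\beta=2$ and $c<1/(8\pi)$, then a.s. there are points $t\in[0,1)$ with $\sigma U_n(t,t+a_n)>0$ for all large $n$. In all other cases there are a.s. none.*

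These statements are special cases of a test for a boundary $\frac12-w$, where $w$ satisfies

*R2.* $w$ is $C^1$, $\liminf|w(v)|>0$, and $vw'(v)/w(v)\to\gamma\in[0,\beta/2)$ as $v\to\infty$.

Every nonzero constant satisfies R2. Define

$$\varphi=\Big(\frac2\pi\Big)^{1/2}\frac{w}{k^{1/2}},\qquad\Phi(u)=\int^u\varphi(v)\,dv,\qquad I(k,w)=\int^\infty k(u)^{1/2}e^{-\Phi(u)}\,du,\tag{4}$$

with any sufficiently large lower limit, and let

$$\mathcal S=\{t\in[0,1):\ \sigma D_n(t)>\tfrac12-w(\log n)\text{ for all large }n\}.$$

**Theorem 2.** *Assume R1 and R2. If $I(k,w)<\infty$, then a.s. $\mathcal S$ has uncountably many points in every nondegenerate subinterval of $[0,1)$. If $I(k,w)=\infty$, then $\mathcal S$ is a.s. empty.*

*Proof of Theorem 1.* In (I) take $w$ to be a nonzero constant. The integral converges for $w>(2\pi c)^{1/2}$ and diverges for $w<(2\pi c)^{1/2}$.

In (II) take $w(v)=\theta k(v)^{1/2}/v$ with $\theta>0$, so that $w\to\infty$. The integral converges for $\theta(2/\pi)^{1/2}>1+\beta/2$ and diverges when the inequality is reversed.

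In (III) take $w=\frac12$. The integral converges for $\beta<2$ and diverges for $\beta>2$. For $\beta=2$ its integrand is a constant multiple of $u^{1-(2\pi c)^{-1/2}}$. □

To prove Theorem 2 we pass to a Poisson process $\Pi$ of unit intensity on $\mathbb R\times(0,\infty)$. Write $\bar\Pi(R)=\sigma(\Pi(R)-|R|)$, $a(v)=k(v)e^{-v}$ and $b=w-\frac12$. Set

$$N_t(v)=\Pi\big((t,t+a(v))\times(0,e^v]\big),\qquad Y_t=\sigma(N_t-k),\qquad X_t=Y_t/k^{1/2},$$

$$A_t(i,j)=\{Y_t(v)>-b(v)\text{ for all }v\in[i,j]\},\qquad p(i,j)=P(A_t(i,j)).$$

The subscript is omitted when $t=0$. From now on $C$ and $c$ are positive constants whose values may change. The letters $i,j,u$ denote integers not less than $u_0$, where $u_0$ is any sufficiently large integer. In particular $k'>0$, $|b|\le k^{1/2}$ and $-a'/a\ge0.9$ on $[u_0,\infty)$.

Given the path of $N$ up to time $i$, the abscissae of the $N(i)$ points present are independent and uniform on $(0,a(i))$. Thus $N$ is a stochastically monotone Markov process. Conditionally, for $v\ge i$,

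$$N(v)\ \overset{d}{=}\ \mathrm{Binomial}\big(N(i),a(v)/a(i)\big)+\mathrm{Poisson}\big(a(v)(e^v-e^i)\big),\tag{5}$$

with independent terms. It follows that $Y/a$ is a martingale. We write $P_{i,x}$ and $E_{i,x}$ for conditioning on $X(i)=x$.

We use Harris' inequality [14, Theorem 20.4]: square integrable functions of a Poisson process that are both increasing, or both decreasing, are nonnegatively correlated. The events $A_t(i,j)$ and the variables $X_t(v)$ are all increasing if $\sigma=1$ and all decreasing if $\sigma=-1$.

The following two inequalities hold under R1 and R2 and are proved in the appendix.

**Inequality 1.** Let $V(x)=\exp(x^+)$. For $i\le j\le u$, with constants independent of $u_0$,

(a) $E_{i,x}V(X(i+1))^2\le CV(x)$;

(b) $p(i,i+1)\ge c$, $\ E(X(j)^+\mid A(i,j))\ge c$, and $E(V(X(j))\mid A(i,j))\le C$;

(c) $E_{i,x}(V(X(j));A(i,j))\le CV(x)\,p(i,j)$;

(d) $p(i,j)p(j,u)\le p(i,u)\le Cp(i,j)p(j,u)$.

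**Inequality 2.** Let $p(j)=p(u_0,j)$ and $\mu(j)=p(j)/a(j)$. For some $\eta>0$,

$$\big|\log\big(\mu(j)k(j)^{1/2}\big)-\Phi(j)\big|\le C+C\int_{u_0}^jv^{-\eta}|\varphi(v)|\,dv.\tag{6}$$

Since $\varphi\to0$, (6) gives $p(j)=e^{-j+o(j)}$. It also gives

$$I(k,w)<\infty\ \Longrightarrow\ \sum_j1/\mu(j)<\infty,\tag{7}$$

$$I(k,w)=\infty\ \Longrightarrow\ \sum_l2^l\min_{2^{l-1}<j\le2^l}1/\mu(j)=\infty.\tag{8}$$

To see this, note that $w$ is eventually of one sign and that $|\varphi|$ is regularly varying. If $w<0$, then $I=\infty$ and $\mu$ is bounded. If $w>0$ and the index of $\varphi$ exceeds $-1$, then $I<\infty$ and $\log\mu(j)\ge j^c$ eventually. In the remaining case the right side of (6) is bounded, so $1/\mu\asymp k^{1/2}e^{-\Phi}$. Since $\Phi$ then increases, (7) follows, and the $l$th term of (8) is at least $c\int_{2^l}^{2^{l+1}}k^{1/2}e^{-\Phi}$.

We next connect $\Pi$ with the sample. Let $(\xi_n,s_n)$, $s_1<s_2<\cdots$, be the points of $\Pi$ over $(0,1)$. For $\theta=\pm1$ put

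$$k_\theta(v)=k(v)+\sigma\theta v^{-2},\qquad w_\theta(v)=w(v)+2\theta v^{-2},$$

and let $Y^\theta_t$ be the process built from $k_\theta$. We call $(k_1,w_1)$ the *relaxed* pair and $(k_{-1},w_{-1})$ the *strict* pair. Both satisfy R1 and R2. Their integrals converge or diverge with $I(k,w)$, because $\varphi$ changes by $O(v^{-2})$.

Almost surely $|s_n-n|\le n^{2/3}$ eventually. For $s_n\le e^v<s_{n+1}$, both $e^va_n$ and $na_n$ then equal $k(v)+o(v^{-2})$, and $w(\log n)=w(v)+o(v^{-2})$. By inclusion of intervals,

$$Y^{-1}_t(v)+w_{-1}(v)\ \le\ \sigma D_n(t)+w(\log n)\ \le\ Y^1_t(v)+w_1(v)\tag{9}$$

for all large $n$, all such $v$, and all $0\le t\le1-2a_n$.

*Proof of Theorem 2 when $I(k,w)<\infty$.* In this proof all Poisson quantities refer to the strict pair. Suppose that $a(j)\le t'-t<a(j-1)$, where $u_0+2\le j\le u$. The intervals $(t,t+a(j))$ and $(t',t'+a(j))$ are disjoint subsets of $(t,t+a(j-2))$.

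Condition on the path of $N_t$ up to time $j-2$. Then $X_t(j)$ and $X_{t'}(j)$ have the same law. Given these two values as well, the two processes evolve independently after time $j$ according to (5). Inequality 1 and the Cauchy–Schwarz inequality give

$$\begin{aligned}P(A_t(u_0,u)\cap A_{t'}(u_0,u))&\le Cp(j,u)^2\,E\big(V(X_t(j))^2;A_t(u_0,j-2)\big)\\&\le Cp(j,u)^2p(j-2)\le Cp(u)^2/p(j).\end{aligned}\tag{10}$$

For $0\le t'-t<a(u)$ the probability is at most $p(u)$. For $t'-t\ge a(u_0+1)$ it is at most $p(u_0+1,u)^2\le Cp(u)^2$.

Let $J\subset[0,1)$ be a nondegenerate closed interval, and let $\nu_u$ be the measure on $J$ with density $1_{A_t(u_0,u)}/p(u)$. By (7) there is a continuous decreasing function $\chi\ge1$ with $\chi(0+)=\infty$ and $\sum\chi(a(j))/\mu(j)<\infty$. Hence

$$E\nu_u(J)=|J|,\qquad\sup_uE\iint\chi\big(|t-t'|\vee a(u)\big)\,\nu_u(dt)\,\nu_u(dt')<\infty.$$

By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have $\nu_u(J)\ge|J|/2$ and the double integral is at most $C$. So with probability at least $c$ this happens for infinitely many $u$. A subsequence then converges weakly to a nonzero measure $\nu$ with finite $\chi$-energy. Such a measure has no atoms.

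The set $\{t\in J:\sigma D_n(t)>\frac12-w(\log n)\}$ is a finite union of intervals. For each large $n$, (9) shows that it carries $\nu_u$ for all large $u$. It therefore carries $\nu$. Thus $\mathcal S\cap J$ is uncountable with positive probability. Finite permutations of the $\xi_n$ leave $\mathcal S$ unchanged, so this probability is 1 by the Hewitt–Savage law [10]. Finally, let $J$ run through the intervals with rational endpoints. □

*Remark 1.* The constants in (4) arise as follows. Given survival, $X$ has approximately the Rayleigh law, with mean $(\pi/2)^{1/2}$, and it is killed at rate approximately 1. Each killing removes a path on which $Y$ averages $-b-\frac12=-w$. So the mean of $Y/a$ over the surviving paths grows at the relative rate $\varphi$. The smoothness in R1 is used to average the fractional part of $na_n$, and we make no claim for irregular sequences.

## 3. The Divergent Case of the Integral Test

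We will show that, for every pair satisfying R1, R2 and $I(k,w)=\infty$, and every large $u_0$,

$$P\big(A_t(u_0,u)\text{ holds for some rational }t\in[0,1]\big)\to0\qquad(u\to\infty).\tag{11}$$

The plan is to prove that every surviving point has many scales at which nearby points on its left have a good chance to survive.

**Inequality 3.** For a rectangle $R$, let $\Pi^*(R)$ be the supremum of $|\bar\Pi(R')|$ over its subrectangles $R'$, all with sides parallel to the axes. Then
$$P\big(\Pi^*(R)>z(1+|R|)^{1/2}\big)\le Ce^{-z/4}.$$

Indeed, each subrectangle is a signed sum of four rectangles anchored at a corner of $R$. Put $s=(1+|R|)^{-1/2}$. On anchored rectangles $\exp(\pm s\bar\Pi/2)$ is a two-parameter submartingale. Cairoli's inequality [2] bounds the expected supremum of its square by $16Ee^{\pm s\bar\Pi(R)}\le16e$.

Fix $0<\kappa<\beta/2-\gamma$ and put $\lambda=\kappa/(8\beta+32)<1/16$. Then $(|b(v)|+\log^4v)/k(v)^{1/2}=o(v^{-\kappa})$. Also, for large $i$,

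$$\max\{i^{-\kappa/2},\ k(i)^{-1/4},\ e^{-m/4}\}\le e^{-4\lambda m}\qquad\text{if }1\le m\le(\beta+4)\log i.\tag{12}$$

Define a local Lipschitz modulus and a local minimum by

$$G_i(t)=\sup_{J,s}\frac{|\bar\Pi(J\times(0,s])|}{k(i)^{1/4}(1+e^i|J|)^{1/4}},\qquad d_i(t)=\inf_{i\le v\le i+1}X_t(v).$$

Here $J$ runs over the subintervals of $(t,t+2a(i))$, and $s\le e^{i+1}$. Given an integer $M$, let $\zeta_i(t)$ be the largest integer $m$ such that $M<m\le(\beta+4)\log i$ and $d_i(t)<e^{-\lambda m}$. Put $\zeta_i(t)=0$ if there is none. The next two lemmas are proved in the appendix.

**Lemma 1.** *There is a constant $L_0$ such that a.s., for all large $u$, we have $\sum_{u/4\le i<u}G_i(t)\le L_0u$ for every $t\in[0,1]$.*

**Lemma 2.** *If $M$ is large enough, then a.s., for all large $u$, we have $\sum_{u/4\le i<u}\zeta_i(t)\le u/8$ for every $t\in[0,1]$ for which $A_t(u_0,u)$ holds.*

Call $j$ *good* for $t$ if, for every $i=j-m\ge u_0$ with $1\le m\le(\beta+4)\log i$,

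$$G_i(t)\le e^{\lambda(m\vee M)},\qquad\text{and}\qquad d_i(t)\ge e^{-\lambda m}\ \text{ when }m>M.\tag{13}$$

An index $i$ violates the second condition for at most $\zeta_i(t)$ values of $j$. It violates the first only if $G_i(t)>e^{\lambda M}$. In that case, provided $\lambda M\ge1$, it does so for at most $\lambda^{-1}\log G_i(t)\le Me^{-\lambda M}G_i(t)$ values of $j$.

Take $M$ so large that also $Me^{-\lambda M}L_0\le\frac18$. Then, for large even $u$, the conclusions of the two lemmas imply that every $t\in[0,1]$ satisfying $A_t(u_0,u)$ has at least $u/4$ good indices in $(u/2,u]$.

Let a tilde refer to the relaxed pair. Let $\mathcal G_t$ be the $\sigma$-field generated by $\Pi$ on $(t,\infty)\times(0,\infty)$. Both $A_t(u_0,u)$ and the goodness of $j$ for $t$ are $\mathcal G_t$-measurable.

**Lemma 3.** *If $M$ is large enough, there are $c>0$ and $j_0$ with the following property. For $j_0\le j\le u$ and $\tilde a(j)\le\delta\le2\tilde a(j)$,*
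$$P\big(\tilde A_{t-\delta}(u_0,u)\mid\mathcal G_t\big)\ge c\,\tilde p(j,u)$$
*on the event that $A_t(u_0,j)$ holds and $j$ is good for $t$.*

*Proof.* The event $\tilde A_{t-\delta}(j,u)$ is independent of $\mathcal G_t$. Harris' inequality, applied to the points left of $t$, gives

$$P\big(\tilde A_{t-\delta}(u_0,u)\mid\mathcal G_t\big)\ge\tilde p(j,u)\prod_{u_0\le i<j}\pi_i,\qquad\pi_i=P\big(\tilde A_{t-\delta}(i,i+1)\mid\mathcal G_t\big).\tag{14}$$

Write $m=j-i$ and let $v\in[i,i+1]$.

First suppose that $m>(\beta+3)\log j$. Then $\delta e^{i+1}\le j^{-2}$, and so $\delta\le v^{-2}e^{-v}$. If $(t-\delta,t]\times(0,e^{i+1}]$ contains no point, inclusion of intervals gives $\tilde Y_{t-\delta}(v)\ge Y_t(v)-v^{-2}>-\tilde b(v)$ for either sign $\sigma$. Hence $\pi_i\ge1-j^{-2}$, and these factors have product at least $\frac12$.

For the remaining $i$ we have $k(i)\sim k(j)$, and (12) and (13) apply. Let $\Lambda(v)$ be the contribution to $\tilde Y_{t-\delta}(v)$ from the part of its rectangle left of $t$. The part right of $t$ has base $(t,t+(\tilde a(v)-\delta)^+)$. This differs from $(t,t+a(v))$ by an interval $J$ with $1+e^i|J|\le C(1+k(i)e^{-m})$. By (12),

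$$\frac{\tilde Y_{t-\delta}(v)+\tilde b(v)}{k(v)^{1/2}}\ge\frac{\Lambda(v)}{k(v)^{1/2}}+d_i(t)-C(1+G_i(t))e^{-4\lambda m}.\tag{15}$$

If $m>M$ and $M$ is large, the last two terms sum to at least $\frac12e^{-\lambda m}$. Moreover $|\Lambda(v)|\le\Pi^*(R)$, where $R=(t-\delta,t]\times(0,e^{i+1}]$ satisfies $(1+|R|)^{1/2}\le Ck(i)^{1/2}e^{-8\lambda m}$. Inequality 3 gives $\pi_i\ge1-C\exp(-ce^{7\lambda m})$, with constants independent of $M$. For large $M$ these factors also have product at least $\frac12$.

If $m\le M$, the last two terms of (15) are bounded below by a constant depending on $M$. For every $v\in[i,i+1]$ the rectangle defining $\Lambda(v)$ contains
$$R_0=(t-\delta,t-\delta+\tilde a(j))\times(0,e^i],\qquad|R_0|\sim e^{-m}k(i).$$
The process $\Lambda(v)-\bar\Pi(R_0)$ is independent of $\Pi(R_0)$. By Inequality 3 it is bounded in absolute value by $Ck(i)^{1/2}$ with probability at least $\frac12$. By the central limit theorem, $\bar\Pi(R_0)$ exceeds any fixed multiple of $k(i)^{1/2}$ with probability bounded away from zero for large $j$. So each of these last $M$ factors is at least $c$. □

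*Proof of Theorem 2 when $I(k,w)=\infty$.* Fix a large $l_0$ and let $u=2^{l_1}$. Call $t$ *regular* if $A_t(u_0,u)$ holds and, for each $l_0\le l\le l_1$, at least $2^{l-2}$ indices in $(2^{l-1},2^l]$ are good for $t$.

Let $Q\subset[0,1]$ be finite. The event that $t$ is the largest regular point of $Q$ belongs to $\mathcal G_t$, and the intervals $[\tilde a(j),2\tilde a(j)]$ are disjoint. Decomposing according to this largest point, and using Lemma 3 and Inequality 1(d), we obtain

$$\begin{aligned}2\tilde p(u)&=E\int_{-1}^11_{\tilde A_s(u_0,u)}\,ds\\&\ge c\,P(Q\text{ has a regular point})\ \tilde p(u)\sum_{l=l_0}^{l_1}2^l\min_{2^{l-1}<j\le2^l}\frac1{\tilde\mu(j)}.\end{aligned}$$

Let $Q$ increase to the rationals of $[0,1]$. By (8), the probability of a rational regular point tends to zero as $l_1\to\infty$. If the conclusions of Lemmas 1 and 2 hold from $2^{l_0}$ on, every surviving point is regular. The probability of this tends to 1 as $l_0\to\infty$, which proves (11).

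Now apply (11) to the relaxed pair. Suppose that $t\in\mathcal S$, and choose $n_0$ so large that for $n\ge n_0$ the defining inequality holds, (9) holds, and $t<1-2a_n$. Each $D_n$ is a right-continuous step function. So for every $n_1$ some rational $t'$ slightly larger than $t$ satisfies the same inequalities for $n_0\le n\le n_1$. By (9), for any $u_0\ge\log s_{n_0}$ the relaxed pair has a rational survivor on $[u_0,u]$ for every $u$. By (11) this has probability zero. □

## 4. Comparison with the Kiefer Process

Let $W$ be a Wiener sheet and let $K(t,s)=W(t,s)-tW(1,s)$ be the associated Kiefer process. The Gaussian analogue of $D_n(t)$ is $K(t+a_n,n)-K(t,n)$.

**Theorem 3.** *Assume R1. Almost surely, for every $t\in[0,1)$, the increment $K(t+a_n,n)-K(t,n)$ is positive for infinitely many $n$ and negative for infinitely many $n$.*

*Proof.* Let $J$ be an interval with $|J|\ge h$. Covering $J$ by intervals of length $2h$ and arguing as for Inequality 3, with the exponent optimized, gives

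$$P\Big(\sup_{x,y\in J,\ |x-y|\le h,\ s\le S}|W(y,s)-W(x,s)|>z(hS)^{1/2}\Big)\le C\frac{|J|}he^{-cz^2}.\tag{16}$$

In this proof only, let $X_t(v)=k(v)^{-1/2}\{W(t+a(v),e^v)-W(t,e^v)\}$. For $n\le e^v\le n+1$, the difference between $k(v)^{1/2}X_t(v)$ and the Kiefer increment consists of $a_nW(1,n)$ and the increments of $W$ over two rectangles of area $O(k(v)/n)$. By (16) and the Borel–Cantelli lemma it is a.s. $O(n^{-1/3})$, uniformly in $t$. By symmetry it suffices to show, for each large $u_0$, that a.s. no $t\in[0,1]$ satisfies $X_t(v)>-e^{-v/4}$ for all $v\ge u_0$.

Put $\Theta(v)=e^v/a(v)=k(v)/a(v)^2$. Then $\Theta^{1/2}X_0$ is a Brownian motion run with the clock $\Theta$. Fix $u$, and on $[u_0,u]$ let
$$\varepsilon(v)=e^{-v/4}+\tfrac1{20}e^{-(u-v)/4}\le\tfrac1{10}.$$
Let $\tau$ be the first time in this interval at which $X_0\le-\varepsilon$, with $\tau=\infty$ if there is none. Put $y(j)=\Theta(j)^{1/2}E(X_0(j);\tau>j)$.

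Harris' inequality for independent increments gives $E(X_0(j)^+\mid\tau>j)\ge(2\pi)^{-1/2}$. Thus $y(j)\ge\frac14\Theta(j)^{1/2}P(\tau>j)$. Optional stopping then gives $y(j+1)\le(1+C\varepsilon(j))y(j)$. Since $\sum_{j\le u}\varepsilon(j)$ is bounded uniformly in $u$,

$$P(\tau>j)\le C\Theta(j)^{-1/2},\qquad j\le u.\tag{17}$$

Let $\Delta=a(u)/\log^4u$ and $u'=u-\lceil12\log u\rceil$. Split $W=W'+W''$, where $W'(x,s)=W(x,s\wedge e^{u'})$. Say that a part *fails* if its contribution to $X_t(v)-X_0(v)$ exceeds $\frac1{40}e^{-(u-v)/4}$ in absolute value for some $t\in[0,\Delta]$ and $v\in[u_0,u]$.

For $v\in[i,i+1]$, apply (16) with $J=[0,2a(i)]$ and $h=\Delta$, using $a(u)/a(i)\le e^{-2(u-i)/3}$. For $W'$ we may take $z\ge c\,e^{(u-u')/12}\ge cu$, so $W'$ fails with probability at most $e^{-cu^2}$. For $W''$ only $i\ge u'$ matter. There $z\ge c\log^2u$ and $|J|/h\le u^{13}$, so $W''$ fails with probability at most $e^{-c\log^4u}$.

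Since $W''$ is independent of $\{\tau>u'\}$, the probability that $[0,\Delta]$ contains a point of the kind in question is at most

$$P(\tau>u)+P(\tau>u')e^{-c\log^4u}+e^{-cu^2}\le C\,a(u)/k(u)^{1/2}.$$

Summing over $\lceil1/\Delta\rceil$ cells gives the bound $Ck(u)^{-1/2}\log^4u$, which tends to zero. □

*Remark 2.* For $a_n=cn^{-1}(\log n)^\beta$ with $1<\beta<2$, the oscillation modulus obeys the Gaussian law (1). Nevertheless the empirical process has a dense set of points of each constant sign, and the Kiefer process has none.

## 5. Appendix

We begin with a coupling. Let $\Theta=k/a^2=e^{2v}/k$ as in Sect. 4. For large $i$ and $|x|\le\log^2i$, there is under $P_{i,x}$ a standard Brownian motion $B$ such that the process

$$Z(v)=a(v)\{x\Theta(i)^{1/2}+B(\Theta(v)-\Theta(i))\}\tag{18}$$

satisfies

$$P_{i,x}\Big(\sup_{i\le v\le i+\log i}|Y(v)-Z(v)|>\log^4i\Big)\le e^{-c\log^2i}.\tag{19}$$

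To prove this we use the following results. In dimensions 1 and 2, the empirical distribution function $F_n$ of $n\ge3$ points with the uniform law $F$ on the unit cube can be coupled with a Brownian bridge $B^\circ$ so that

$$P\big(\|n(F_n-F)-n^{1/2}B^\circ\|_\infty>(z+C\log n)\log n\big)\le Ce^{-cz}.$$

This is due to Komlós, Major and Tusnády [13] in dimension 1 (see also [15]) and to Tusnády [20] in dimension 2 (see also [3]). By [13], a Poisson variable of mean $\nu\ge2$ can be coupled with a normal variable of the same mean and variance to within $z+C\log\nu$, outside an event of probability $Ce^{-cz}$.

Take $z=\log^2i$. Apply the one-dimensional result to the abscissae of the $N(i)$ initial points. For the points in $(0,a(i))\times(e^i,ie^i]$, first couple their number with a normal variable. Then apply the two-dimensional result conditionally on that number, so that the bridge is independent of the normal variable.

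Outside an event of probability $e^{-c\log^2i}$, both bridges are bounded by $\log i$. Replacing the square roots of the two sample sizes by the square roots of the corresponding areas then costs $O(\log^3i)$. With $r=a(v)/a(i)$, it follows that $Y(v)$ is within $O(\log^3i)$ of

$$rY(i)+k(i)^{1/2}B^\circ(r)+W(a(v),e^v-e^i),$$

where the bridge $B^\circ$ and the sheet $W$ are independent. For $v\le v'$ this Gaussian process has covariance $a(v)a(v')(\Theta(v)-\Theta(i))$. It is therefore of the form (18), and (19) follows.

*Proof of Inequality 1.* Put $s=2\sigma k(i+1)^{-1/2}$ and $r=a(i+1)/a(i)$. By (5),

$$E_{i,x}e^{2X(i+1)}\le\exp\{k(i+1)(e^s-1-s)+r(e^s-1)\sigma k(i)^{1/2}x\}.$$

The first term is bounded, and the coefficient of $x$ tends to $2/e\in(0,1)$. This proves (a).

The first bound in (b) follows from the central limit theorem, (19) and $b=o(k^{1/2})$. The second bound in (b) and the left side of (d) follow from Harris' inequality. Let $e_j=E(V(X(j))\mid A(i,j))$. Then $e_i\le C$. Since $p(i,j+1)\ge cp(i,j)$, part (a) and Jensen's inequality give $e_{j+1}\le Ce_j^{1/2}$. This completes (b).

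For (c), fix $j$. Let $f_i(x)$ denote the left side, and put
$$q_i=Ef_i(X(i)),\qquad H_i=\sup_x\frac{f_i(x)}{q_iV(x)}.$$
Then $H_j\le C$, and $q_i\ge cq_{i+1}$ by Harris' inequality. Since $f_{i+1}$ is nondecreasing, for $x\le L$ and large $i$ we have
$$f_{i+1}(x)\le q_{i+1}/P(X(i+1)\ge L)\le C_Lq_{i+1}.$$
For $x>L$ we have $V(x)\le e^{-L}V(x)^2$. The Markov property and (a) now give $H_i\le C(C_L+e^{-L}H_{i+1})$. Choosing $L$ with $Ce^{-L}\le\frac12$ shows that the $H_i$ are bounded. As $q_i\le Cp(i,j)$ by (b), this proves (c).

The right side of (d) follows from (b), (c) and the Markov property at time $j$. □

*Proof of Inequality 2.* Let $\tau$ be the first $v\ge u_0$ with $Y(v)\le-b(v)$, so that $p(j)=P(\tau>j)$. Put $g=\sigma k-b$ and $\psi=g-\lfloor g\rfloor-\frac12$. Note that $\sigma g'/k'=1+O(|w|/k)$.

The count $N$ moves by unit steps, and a.s. it does not jump at a time when $g$ is an integer. So on $\{u_0<\tau<\infty\}$ we have $\sigma N(\tau)=\lfloor g(\tau)\rfloor$, that is, $Y(\tau)=-(w+\psi)(\tau)$. With $y(j)=E(Y(j);\tau>j)/a(j)$, optional stopping gives the identity

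$$y(j+1)-y(j)=E\Big(\frac{(w+\psi)(\tau)}{a(\tau)};\ j<\tau\le j+1\Big).\tag{20}$$

To evaluate it we must locate $\tau$ more precisely than the period of $\psi$.

Let $\rho=\frac13\min(1,\beta-2\gamma)$. Choose $0<\eta\le\rho/12$, with $\eta<\gamma$ if $\gamma>0$. For large $j$ put $T=\lceil\eta\log j\rceil$ and $i=j-T$. Let $P'$ and $E'$ denote conditioning on $\tau>i$, and write $x=X(i)$. By Inequality 1(b),

$$P'(x>\log^2i)\le Ce^{-\log^2i},\qquad\bar x:=E'(x;\,0<x\le\log^2i)\in[c,C].$$

Construct $Z$ by (18) if $x\le\log^2i$, and put $Z=0$ otherwise. Let $\tau_0$ be the first $v\ge i$ with $Z(v)\le0$.

Set $\ell=\log^4i+\sup_{[i,j+3]}|b|$, so that $\ell\le C|w(j)|\log^4j$. When the coupling succeeds, $\tau$ and $\tau_0$ both lie between the first times at which $Z\le\ell$ and $Z\le-\ell$, all four times being truncated at $j+2$. Put
$$h=j^\rho w(j)^2/k(j)\le j^{-\rho}.$$
By the strong Markov property and the reflection principle, the two truncated passage times differ by more than $h$ with probability at most $C\ell(k(j)h)^{-1/2}\le Cj^{-\rho/2}\log^4j$. Hence, outside an event of $P'$-probability $O(e^{-4T})$,

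$$|\tau\wedge(j+2)-\tau_0\wedge(j+2)|\le h,\qquad|Y(j)-Z(j)|\le\log^4j.\tag{21}$$

Given $x\in(0,\log^2i]$, the probability that $\tau_0>v$ equals the probability that a standard normal variable has modulus at most $x(\Theta(v)/\Theta(i)-1)^{-1/2}$. Differentiating shows that on $[j-1,j+2]$ the $P'$-density of $\tau_0$ is

$$(2/\pi)^{1/2}\,\bar x\,e^{i-v}\,(1+O(e^{-T})).$$

Optional stopping gives $E'(Z(j);\tau_0>j)=k(j)^{1/2}\bar xe^{-T}(1+O(T/j))$.

Using (21) to replace $\tau$ by $\tau_0$, we obtain

$$P'(\tau>j)=(2/\pi)^{1/2}\bar xe^{-T}+O(e^{-2T}),\tag{22}$$

$$E'(X(j);\tau>j)=\bar xe^{-T}+O(e^{-2T}),\tag{23}$$

$$E'\Big(\frac{a(j)(w+\psi)(\tau)}{a(\tau)};\,j<\tau\le j+1\Big)=(2/\pi)^{1/2}\bar xe^{-T}\int_j^{j+1}(w+\psi)+O(|w(j)|e^{-2T}).\tag{24}$$

The replacement is justified as follows. The probability that $\tau_0$ is within $h$ of $j$ or $j+1$ is $O(h)$. In (23) the exceptional events are handled by the Cauchy–Schwarz inequality, since $X(j)1_{\{\tau>j\}}$ and $Z(j)/k(j)^{1/2}$ have bounded second moments under $P'$.

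In (24) only the term $\psi$ needs attention. If $\gamma>0$, its whole contribution to either side is $O(e^{-T})=O(|w(j)|e^{-2T})$. If $\gamma=0$, then $h(1+k'(j))=O(j^{-\rho})$. The function $\psi$ has slope $O(k'(j))$ and $O(1+k'(j))$ discontinuities in $[j-1,j+2]$. So outside an event of probability $O(j^{-\rho})$, moving $\tau_0\in(j,j+1]$ by at most $h$ changes $\psi(\tau_0)$ by $O(j^{-\rho})$. This proves (24).

By (22) and (23), $y(j)\sim(\pi/2)^{1/2}\mu(j)k(j)^{1/2}$. By (20), (23) and (24),

$$\frac{y(j+1)}{y(j)}=1+\Big(\frac2\pi\Big)^{1/2}\int_j^{j+1}\frac{w+\psi}{k^{1/2}}+O(j^{-\eta}|\varphi(j)|).$$

Take logarithms and sum, noting that $\varphi(j)=O(j^{-\eta})$. It remains to bound $\int\psi k^{-1/2}$. The function $\psi g'$ has a bounded primitive. By R1, the derivative of $1/(k'k^{1/2})$ is $O(k^{-3/2})$. Writing $1=\sigma g'/k'+O(|w|/k)$ and integrating by parts gives

$$\Big|\int_{u_0}^j\psi k^{-1/2}\Big|\le C+C\int_{u_0}^j|w|k^{-3/2}\le C+C\int_{u_0}^jv^{-\eta}|\varphi(v)|\,dv.$$

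This proves (6). □

*Proof of Lemma 1.* Replace $2a(i)$ by $3a(i)$ in the definition of $G_i$. We may then restrict $t$ to a grid of mesh $a(u)$, which has at most $e^u$ points. So it suffices to prove that $P(\sum_iG_i(0)>L_0u)\le e^{-2u}$ for large $u$.

Define

$$Q_l=\sup_R\frac{|\bar\Pi(R)|}{k(l)^{1/6}(1+|R|)^{1/3}},$$

where $R=J\times(0,s]$, $J$ is a subinterval of $[3a(l+1),3a(l))$, and $s\le e^{l+1}$. These variables are independent.

Each such $R$ lies in a rectangle $R'$ of width $6a(l)2^{-r}$ and height $e^{l+1}2^{-r'}$, where $r,r'\ge0$ are integers, $2^{r+r'}\le k(l)$ and $|R'|\le C(1+|R|)$. For given $r,r'$ we can take $R'$ from a fixed family of $O(2^r)$ rectangles. Inequality 3 gives, for $z\ge1$,

$$P(Q_l>z)\le C\sum_{r,r'}2^r\exp(-cz2^{(r+r')/6})\le Ce^{-cz}.$$

Let $l(i)=i+O(\log i)$ be the first $l$ with $a(l)\le e^{-i}$. Cut a rectangle $J\times(0,s]$ occurring in $G_i(0)$ at the abscissae $3a(l)$, $i<l\le l(i)$. Its piece $R_l$ in strip $l<l(i)$ satisfies
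$$(1+|R_l|)^{1/3}\le C(1+e^i|J|)^{1/4}(k(i)e^{i-l})^{1/12}.$$
The remaining piece lies in $R_i^\circ=(0,3e^{-i})\times(0,e^{i+1}]$. Therefore

$$G_i(0)\le C\sum_{i\le l<l(i)}e^{-(l-i)/12}Q_l+\Pi(R_i^\circ)+3e,$$

and $\sum_iG_i(0)\le C\sum_{u/4\le l\le2u}Q_l+\sum_i\Pi(R_i^\circ)+Cu$.

The set covered by at least $m$ of the $R_i^\circ$ has area at most $Cue^{-m}$. Campbell's formula then gives $E\exp(\frac12\sum_i\Pi(R_i^\circ))\le e^{Cu}$. By independence, $E\exp(c\sum_lQ_l)\le e^{Cu}$ for small $c$. Markov's inequality gives the required bound when $L_0$ is large. □

*Proof of Lemma 2.* For $m\le(\beta+4)\log i$, let $F_{i,m}=\{|d_i(0)|\le2e^{-\lambda m}\}$. We claim that, for large $i$ and $x\ge-1$,

$$E_{i-1,x}\big(V(X(i+1));F_{i,m}\big)\le CV(x)e^{-\lambda m/2}.\tag{25}$$

By Inequality 1(a), the left side is at most $CV(x)^{1/2}P_{i-1,x}(F_{i,m})^{1/2}$. This is enough when $x>\log^2(i-1)$.

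Otherwise use (19), starting at time $i-1$. Condition on the increments of $B$ after the clock time corresponding to $i$. Then $\inf_{[i,i+1]}Z/k^{1/2}$ is an increasing function, with slope at least $c$, of the normal variable $Z(i)/k(i)^{1/2}$, whose variance is at least $\frac12$. Together with (12), this gives $P_{i-1,x}(F_{i,m})\le Ce^{-\lambda m}$, and (25) follows.

Let a star refer to the boundary $b^*(v)=k(v)^{1/2}v^{-\kappa}$. The function $w^*=b^*+\frac12$ satisfies R2. Let $u_1\ge u_0$ be any large fixed integer, and let $i_1<\dots<i_r$ be indices of equal parity in $[u/4,u)$.

Apply (25) on each $[i_l-1,i_l+1]$, and Inequality 1(c) on the remaining intervals of $[u_1,u]$. Recombining the survival probabilities by Inequality 1(b) and (d) gives

$$P\Big(A^*(u_1,u)\cap\bigcap_{l\le r}F_{i_l,m_l}\Big)\le Cp^*(u_1,u)\prod_{l\le r}Ce^{-\lambda m_l/2}.$$

Here $C$ depends on neither $u_1$ nor $M$. Sum over all choices with $M<m_l\le(\beta+4)\log i_l$ and $\sum m_l>u/16$. Since $p^*(u_1,u)=e^{-u+o(u)}$, the total is at most

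$$Cp^*(u_1,u)\,e^{-\lambda u/64}\Big(1+C\sum_{m>M}e^{-\lambda m/4}\Big)^u\le e^{-u-\lambda u/100}\tag{26}$$

for large $M$ and all large $u$.

Now take a grid of mesh $\Delta=e^{-u-\lambda u/200}$ in $[0,1]$, and an integer $N_0\ge400/\lambda$. By the Borel–Cantelli lemma, a.s. for all large $u$, no interval of length $\Delta$ in $[-1,2]$ has more than $N_0$ points of $\Pi$ above it with height at most $e^u$. Consequently, if $t'$ is the grid point nearest to $t$, then $|Y_t(v)-Y_{t'}(v)|\le2N_0$ for $u_0\le v\le u$.

Choose $u_1$ so that $|b|+2N_0\le b^*$ on $[u_1,\infty)$. Suppose that $A_t(u_0,u)$ holds and $\sum_i\zeta_i(t)>u/8$. Then $A^*_{t'}(u_1,u)$ holds. By (12), $|d_i(t')|\le2e^{-\lambda\zeta_i(t)}$ whenever $\zeta_i(t)>0$. One parity class contributes more than $u/16$ to the sum. So one of the events counted in (26) occurs at the grid point $t'$.

The probability that this happens anywhere on the grid is at most $Ce^{-\lambda u/200}$. This is summable in $u$, and the lemma follows. □
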